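# Sparse ℓ₁ Fourier Regression Is Hard to Approximate if Quasi-Abelian Decoding Is Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of fitting a polynomial with $k$ terms to an arbitrary function on the $n$-dimensional hypercube under $\ell_1$ error. Keeping the $k$ largest Fourier coefficients comes within a factor $O(\sqrt k)$ of the optimum. The algorithm of Gopalan, Kalai and Klivans comes within an additive $\epsilon$, using $O(k^2/\epsilon^2)$ terms.

We show that no polynomial-time algorithm achieves a factor $k^{1/2-\delta}$, even if it is given the whole truth table and may use $k\cdot 2^{(\log k)^c}$ terms, for a constant $c>0$. We assume that quasi-abelian syndrome decoding over $\mathbb F_3[\mathbb Z_2^n]$, with noise weight $n^\alpha$ for some $\alpha<2$, cannot be done in time $2^{O(n)}$. Under this assumption we determine the optimal exponent for every $\ell_p$ error: it is $1/p-1/2$ for $1\le p<2$, while for $2\le p<\infty$ we give a constant-factor algorithm. When only $k$ terms are allowed, hardness of sparse noisy parity rules out a factor $k^{1/4-\delta}$ for $\ell_1$.

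The main step is to construct a pseudorandom function that equals a sparse real polynomial on almost all inputs.

## 1. INTRODUCTION

Gopalan, Kalai and Klivans (GKK) [9] learn decision trees agnostically by solving a *sparse $\ell_1$ regression* problem. Given queries to $f$, they find a polynomial $P$ that nearly minimizes $\mathbb E_x|f(x)-P(x)|$, subject to a bound on the sum of the magnitudes of its coefficients. This convex constraint stands in for a bound on the number of terms. They point out that under $\ell_1$ error the best polynomial need not be supported on the largest Fourier coefficients of $f$ [9, Section 1.2 and Appendix B]. Can an efficient algorithm choose $k$ terms that are substantially better than the $k$ largest?

We give evidence that it cannot. Let $N=2^n$, and let $\mathsf{opt}_{k,p}(f)$ be the least value of $\|f-P\|_p$ over polynomials $P$ with at most $k$ terms.

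A *$(K,C)$-approximation algorithm for $\ell_p$* receives $k$, $\epsilon$ and the entire table of a function $f$ with values in $[-1,1]$. It runs in time $\mathrm{poly}(N,1/\epsilon)$. With probability $2/3$ it outputs a polynomial $P$ with at most $K$ terms such that
$$\|f-P\|_p\le C\cdot\mathsf{opt}_{k,p}(f)+\epsilon .$$
Here $K$ and $C$ are functions of $k$. Query algorithms running in time $\mathrm{poly}(n,k,1/\epsilon)$ are a special case.

Our hardness assumption is *quasi-abelian syndrome decoding*, introduced by Bombar, Couteau, Couvreur and Ducros [3]. Let $a$ be a random function from the cube to $\mathbb F_3$, and let $s,e$ be random polynomials with $w$ terms. The assumption $\mathrm{QA}(w)$ says that $(a,\ as+e \bmod 3)$ looks uniform to algorithms running in time $\mathrm{poly}(N)$. Section 2 states it precisely and discusses its status.

**THEOREM 1.** *Assume $\mathrm{QA}(\lceil n^\alpha\rceil)$ for some $1<\alpha<2$. Let $0<c<(2-\alpha)/3$ and $K=k\cdot2^{(\log k)^c}$.*

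*(a) For $1\le p<2$ and $0<\delta\le 1/p-1/2$, there is no $(K,\ k^{1/p-1/2-\delta})$-approximation algorithm for $\ell_p$.*

*(b) There is no $(K,1)$-approximation algorithm for $\ell_1$, even when $\epsilon$ is fixed to a sufficiently small absolute constant.*

Part (b) concerns exactly the additive guarantee of GKK. It says that this guarantee cannot be achieved with $k\cdot\mathrm{polylog}(k)$ terms. The exponent in part (a) is tight, and the restriction $p<2$ is necessary:

**THEOREM 2.** *The following approximation algorithms exist unconditionally.*

*(a) For $1\le p\le2$, a $(k,\ 1+3k^{1/p-1/2})$-approximation for $\ell_p$.*

*(b) For every integer $J\ge1$, a $(k+J,\ 1+3k/\sqrt J)$-approximation for $\ell_1$.*

*(c) For fixed $2\le p<\infty$, a $(k,\ O(\sqrt p))$-approximation for $\ell_p$.*

Part (a) is Temlyakov's bound for keeping the largest coefficients [15]. Part (b) is a multiplicative form of the GKK relaxation. We have not seen part (c) before. The proofs are in Appendix A.

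**Weaker assumptions:** If the algorithm may use only $k$ terms, we need to assume much less. The noise weight can be a power of $N$ in place of a power of $\log N$. We also get polynomial hardness from a longer-studied assumption.

**THEOREM 3.** *(a) Let $1\le p<2$ and $0<3\gamma\le1/p-1/2$. Under $\mathrm{QA}(\lceil N^\gamma\rceil)$, there is no $(k,\ k^{1/p-1/2-3\gamma})$-approximation algorithm for $\ell_p$.*

*(b) Let $d\ge8$ be even. If $d$-sparse noisy parity is hard (Definition 2), there is no $(k,\ k^{1/4-2/d})$-approximation algorithm for $\ell_1$.*

Our construction also limits the learning theorem of GKK. They learn any Boolean function that is close in $\ell_1$ to a sparse polynomial. Under the assumption of Theorem 1, closeness in Hamming distance does not suffice even for weak learning with constant advantage (Appendix B).

### 1.1 Earlier Work on Sparse Approximation

We group earlier results by the version they address of the problem
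$$\min\{\|f-P\|_p : P\text{ has at most }k\text{ terms}\}.\tag{1}$$

For $p=2$, Parseval's identity shows that the largest coefficients solve (1). The algorithm of Kushilevitz and Mansour [12] finds them with queries, and sparse Fourier transforms [10] do the same over cyclic groups.

For other $p$, the problem has been studied in approximation theory, mainly for the trigonometric system. Temlyakov [15] showed that keeping the largest coefficients loses a factor of order $k^{|1/p-1/2|}$ in the worst case. He later showed that a Chebyshev greedy algorithm achieves a constant factor with $O(k\log k)$ terms for $2\le p<\infty$, and with $O(k^{1/(p-1)}\log k)$ terms for $1<p<2$ [16]. These results analyze particular algorithms. The first bound is symmetric about $p=2$. By Theorems 1 and 2, the loss is avoidable on one side and, under our assumption, inherent on the other.

For $p=1$ and $|f|\le1$, an optimal solution of (1) has $\|P\|_1\le2$, so the magnitudes of its coefficients sum to at most $2k$. GKK minimize over all polynomials with this property, up to an additive $\epsilon$. Truncating their output to $O(k^2/\epsilon^2)$ terms costs another $\epsilon$. Chen and De [6] recover sparse polynomials in the presence of randomly placed outliers. There are also unconditional lower bounds on the number of terms needed to approximate specific functions in $\ell_1$, such as DNFs (see [8]). In those examples a good approximation does not exist, whereas in ours it exists and cannot be found.

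Finally, sparse approximation is hard when the reduction may choose the dictionary [13], even with a large allowance of extra terms [7]. In (1) the dictionary is a fixed orthonormal basis. We know of no earlier hardness of approximation result for it.

### 1.2 Pseudorandom Functions Close to Sparse Polynomials

Regard the list of Fourier coefficients of $f$ as a function $F$ on the cube. Problem (1) for $p=1$ then asks us to change $F$ in $k$ places so that the resulting function has small Fourier $L_1$ norm. For a random $F$ this norm stays at $\Omega(\sqrt N)$ even after $N/2$ changes. So we want a *pseudorandom* $F$ whose norm drops to $N^{o(1)}$ after $o(N)$ changes.

Such an $F$ has no noticeable correlation with any character, yet it equals a sparse polynomial almost everywhere. This is possible only because the polynomial is very large on the few remaining inputs.

We build $F$ in two steps. First we iterate the map $a\mapsto as+e$, starting from a random table. This preserves pseudorandomness, and each round erases the dependence on the starting table wherever $s$ vanishes. After a few rounds, almost every entry is determined by a few sparse polynomials modulo 3.

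Second, a random polynomial with $w$ terms usually takes values of order $\sqrt w$. On that range, reduction modulo 3 is a real polynomial of degree about $\sqrt w$. The resulting norm is roughly $2^{\sqrt w}$, which is $N^{o(1)}$ when $w$ is well below $n^2$.

Several ingredients come from earlier work. Interpolating only on the typical values of a sum is a standard way to build probabilistic polynomials; see Alman and Williams [2]. Sums of parities modulo 3 were proposed as a source of pseudorandomness by Boneh et al. [4]. The zeros of $a$ were exploited in the cryptanalysis of Bouillaguet et al. [5], and we use their observation in Section 5. Our bound for random tables uses Maurey's sampling argument [14].

## 2. PRELIMINARIES

We identify the cube with $\mathbb F_2^n$ and write $\chi_u(x)=(-1)^{u\cdot x}$. Every real function is a polynomial $f=\sum_u\hat f(u)\chi_u$, and its *terms* are the nonzero summands. We write
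$$\|f\|_p=(\mathbb E_x|f(x)|^p)^{1/p},\qquad L_1(f)=\sum_u|\hat f(u)|.$$
Note that $L_1(fg)\le L_1(f)L_1(g)$. Logarithms are to base 2, and all fixed parameters are rational.

The coefficient list $\hat g$ is itself a function on $\mathbb F_2^n$. Since $\hat g(u)=\mathbb E_x[g(x)\chi_x(u)]$, its Fourier coefficient at $x$ is $g(x)/N$. Together with $\max|g|\le N\|g\|_1$, this gives
$$L_1(\hat g)=\|g\|_1\le\|g\|_p\le N^{1-1/p}L_1(\hat g).\tag{2}$$

A *random $w$-term polynomial* is a sum of $w$ independent uniformly random characters with independent uniform signs. It is integer-valued and has $L_1\le w$. At any fixed point, its value is distributed as a sum of $w$ independent uniform signs.

**DEFINITION 1.** *Let $a,b:\mathbb F_2^n\to\mathbb F_3$ be uniformly random and let $s,e$ be random $w$-term polynomials, all independent. The assumption $\mathrm{QA}(w)$ states that every randomized $\mathrm{poly}(N)$-time algorithm has advantage $o(1/n)$ in distinguishing the tables $(a,\ as+e\bmod3)$ from $(a,b)$.*

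The Fourier transform modulo 3 identifies these functions, under pointwise operations, with the group algebra $\mathbb F_3[\mathbb Z_2^n]$. So this is the decisional problem of [3] for that algebra. Requiring the $w$ characters to be distinct changes the distribution by $O(w^2/N)$. The assumption gets weaker as $w$ grows, since a distinguisher can add a fresh $as'+e'$ to its input.

This assumption is recent. Bouillaguet et al. [5] broke several proposed concrete parameter sets, in which the weight is small. We know of no $\mathrm{poly}(N)$-time attack for $w=n^\alpha$ with any $\alpha>1$. Theorem 1 needs only one $\alpha<2$. It would therefore suffice that attacks in this range require time $2^{w^\theta}$ for some $\theta>1/2$.

**DEFINITION 2.** *Let $z\in\{0,1\}^r$ be uniform. Draw $r^{d/2-1}$ independent uniform $d$-tuples of distinct indices. Label each with the parity of the corresponding bits of $z$, flipped independently with probability $1/10$. We say that $d$-sparse noisy parity is hard if every $\mathrm{poly}(r)$-time algorithm, given the tuples, has advantage $o(1)$ in distinguishing these labels from uniform bits.*

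Assumptions of this kind go back to Alekhnovich [1]. At this number of equations they are supported by sum-of-squares lower bounds [11].

## 3. RANDOM COEFFICIENTS HAVE NO SPARSE APPROXIMATION

We first show that a function of small $L_1$ norm cannot agree with a random table much more often than a constant does. The function may take any values at the points of disagreement.

**LEMMA 4.** *Let $U\subseteq\mathbb F_2^n$ have size $M$, let $V$ be a finite set of integers, and let $F:U\to V$ be uniformly random. Let $A,\eta>0$ and $m=\lceil4A^2/\eta\rceil$, and suppose that*
$$\binom{2N+m}{m}\le \exp(\eta^2M).\tag{3}$$
*Then with probability at least $1-\exp(-\eta^2M)$, every $g$ with $L_1(g)\le A$ agrees with $F$ on at most $(1/|V|+2\eta)M$ points of $U$.*

PROOF: Let $\mathcal G$ be the set of averages of $m$ functions, with repetition, from $\{0\}\cup\{\pm A\chi_x\}$. Its size is at most $\binom{2N+m}{m}$.

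If $L_1(g)\le A$, then $g$ is the mean of a distribution on $\{0\}\cup\{\pm A\chi_x\}$. The average of $m$ independent samples has variance at most $A^2/m\le\eta/4$ at every point. Hence some $g'\in\mathcal G$ satisfies $\sum_{u\in U}(g(u)-g'(u))^2\le\eta M/4$. In particular, $|g-g'|\ge1/2$ on at most $\eta M$ points of $U$.

Now fix $g'\in\mathcal G$. At most one integer is at distance less than $1/2$ from $g'(u)$. So the events $|F(u)-g'(u)|<1/2$ are independent and have probability at most $1/|V|$ each. By Hoeffding's inequality, more than $(1/|V|+\eta)M$ of them occur with probability at most $\exp(-2\eta^2M)$. A union bound over $\mathcal G$ using (3) completes the proof. □

**LEMMA 5.** *There is a constant $c_0>0$ with the following property. Let $F:\mathbb F_2^n\to\{-1,0,1\}$ be uniformly random, and define $f$ by $\hat f=F$. With probability $1-o(1)$, every $P$ with at most $N/2$ terms has $\|f-P\|_1>c_0\sqrt N$.*

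PROOF: Apply Lemma 4 with $M=N$, $\eta=1/13$ and $A=c_0\sqrt N$. Writing $\mu=m/N=52c_0^2+o(1)$, we have
$$\ln\binom{2N+m}{m}\le N\mu\Bigl(1+\ln\frac{2+\mu}{\mu}\Bigr),$$
so (3) holds if $c_0$ is small enough.

If $P$ has at most $N/2$ terms, then $g=F-\hat P$ agrees with $F$ on at least $N/2$ points. Since $1/2>1/3+2/13$, we must have $L_1(g)>A$. By (2), $L_1(g)=\|f-P\|_1$. □

## 4. PSEUDORANDOM COEFFICIENTS WITH A SPARSE APPROXIMATION

We now generate a table that looks like the one in Lemma 5 and violates its conclusion.

> **ALGORITHM 1. THE GENERATOR**
>
> Inputs: integers $n,w,L$.
>
> Choose $G_0:\mathbb F_2^n\to\mathbb F_3$ uniformly at random.
>
> For $j=1,\dots,L$:
> 1. Draw fresh random $w$-term polynomials $s_j,e_j$.
> 2. Let $G_j:=G_{j-1}s_j+e_j\bmod3$.
>
> Return $G_L$.

Section 4.1 shows that the output is pseudorandom, and Section 4.2 shows that it is close to a sparse polynomial. Section 4.3 combines the two.

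### 4.1 The Output Looks Uniform

**LEMMA 6.** *Assume $\mathrm{QA}(w)$, and let $L\le n$ be efficiently computable from $n$. Then every $\mathrm{poly}(N)$-time algorithm has advantage $o(1)$ in distinguishing $G_L$ from a uniform table.*

PROOF: Suppose a test has advantage $\Delta$. Given a challenge $(a,b)$, choose $j\in\{0,\dots,L-1\}$ uniformly, apply $j$ rounds of Algorithm 1 to $b$, and run the test on the result.

If $b$ is uniform, the result is distributed as $G_j$. If $b=as+e$, it is distributed as $G_{j+1}$. The differences telescope, so we distinguish the challenge with advantage $\Delta/L\ge\Delta/n$. Hence $\Delta=o(1)$. □

### 4.2 The Output Is Close to a Sparse Polynomial

Let
$$D=\lceil\sqrt{2wL}\,\rceil,\qquad t=\bigl((2D+1)(w+D)^{2D}\bigr)^{2L}.\tag{4}$$

**LEMMA 7.** *Let $w\ge2$, let $L\to\infty$, and fix $\phi:\mathbb F_3\to[-1,1]$. With probability $1-o(1)$, there is a real polynomial $Q$ with at most $t$ terms and $L_1(Q)\le t$ such that $Q(u)=\phi(G_L(u))$ for all but at most $2^{-L/3}N$ points $u$.*

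PROOF: Unrolling the recursion gives
$$G_L\equiv G_0\prod_{i=1}^Ls_i+\sum_{j=1}^Le_j\prod_{j<i\le L}s_i\pmod 3.\tag{5}$$
Let $I=\{-D,\dots,D\}$. Call $u$ *good* if some $s_i(u)$ is divisible by 3 and all $2L$ integers $s_i(u),e_i(u)$ lie in $I$.

A sum of $w$ uniform signs is divisible by 3 with probability $\frac13+\frac23(-\frac12)^w\ge\frac14$. It lies outside $I$ with probability at most $2\exp(-D^2/2w)\le2\exp(-L)$. So a fixed $u$ fails to be good with probability at most
$$(3/4)^L+4L\exp(-L)=o(2^{-L/3}).$$
By Markov's inequality, with probability $1-o(1)$ all but at most $2^{-L/3}N$ points are good.

For $v\in I$, let
$$\lambda_v(y)=\prod_{v'\in I\setminus\{v\}}\frac{y-v'}{v-v'}.$$
This polynomial has degree $2D$, equals 1 at $v$, and vanishes on the rest of $I$. Define
$$Q(u)=\sum_{y,z\in I^L}\phi\Bigl(\sum_{j=1}^Lz_j\prod_{j<i\le L}y_i\bmod3\Bigr)\prod_{i=1}^L\lambda_{y_i}(s_i(u))\,\lambda_{z_i}(e_i(u)).$$
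At a good point, only the summand with $y_i=s_i(u)$ and $z_i=e_i(u)$ for all $i$ survives. The first term of (5) also vanishes there. Hence $Q(u)=\phi(G_L(u))$.

It remains to bound the size of $Q$. The denominators in $\lambda_v$ are nonzero integers, and $L_1(s_i-v')\le w+D$. So $L_1(\lambda_v(s_i))\le(w+D)^{2D}$, and likewise for $e_i$. There are $(2D+1)^{2L}$ summands, which gives $L_1(Q)\le t$.

Every character occurring in $Q$ is a product of at most $2D$ characters from each of the $2L$ polynomials. So $Q$ has at most $(w+1)^{4DL}\le t$ terms. □

### 4.3 Proof of Theorem 1

Let $w=\lceil n^\alpha\rceil$. Choose $c'$ with $c<c'<(2-\alpha)/3$, and let $L=\lceil n^{c'}\rceil$. By (4),
$$\log t=O(L^{3/2}\sqrt w\,\log n)=O(n^{(3c'+\alpha)/2}\log n)=o(n),$$
so $t=N^{o(1)}$. Let $k=\lfloor2^{-L/3}N\rfloor$. For large $n$ we have
$$K\le N\cdot2^{n^c-L/3}\le N/2.$$

We turn an approximation algorithm into a test that contradicts Lemma 6. Take $n$ even, so that $\sqrt N$ is an integer. Let $\phi$ map each residue modulo 3 to its representative in $\{-1,0,1\}$. Given a table $G$, the test sets $F=\phi(G)$ and computes the function $f$ with $\hat f=F$. It obtains a polynomial $P$ from the algorithm as described below. It accepts if $P$ has at most $N/2$ terms and $\|f-P\|_1\le c_0\sqrt N$.

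By Lemma 5, a uniform $G$ is accepted with probability $o(1)$, however $P$ is obtained.

Now let $G=G_L$. With probability $1-o(1)$ the polynomial $Q$ of Lemma 7 exists. Define $P_*$ by $\hat P_*=F-Q$. It has at most $k$ terms, and the coefficient list of $f-P_*$ is $Q$. By (2),
$$\mathsf{opt}_{k,p}(f)\le N^{1-1/p}\,t.\tag{6}$$

*Part (a).* Run the algorithm on $f/N$, which takes values in $[-1,1]$, with $\epsilon=1/N$. Let $P$ be $N$ times its output. If the algorithm succeeds, then
$$\|f-P\|_1\le\|f-P\|_p\le N^{1/p-1/2-\delta}\cdot N^{1-1/p}t+1=N^{1/2-\delta}t+1=o(\sqrt N).$$

*Part (b).* Let $h=2/c_0$ and $\epsilon=c_0^2/8$. Let $g=f/\sqrt N$, so that $\|g\|_2\le1$, and let $g_h$ be $g$ clipped to $[-h,h]$. Since $|y|-h\le y^2/(4h)$ for all real $y$, we have $\|g-g_h\|_1\le1/(4h)$. By (6),
$$\mathsf{opt}_{k,1}(g_h)\le1/(4h)+o(1).$$
Run the algorithm on $g_h/h$, and let $P$ be $h\sqrt N$ times its output. If the algorithm succeeds, then
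$$\frac{\|f-P\|_1}{\sqrt N}\le\frac1{4h}+\mathsf{opt}_{k,1}(g_h)+h\epsilon\le\frac{c_0}2+o(1).$$

In both cases the test runs in time $\mathrm{poly}(N)$ and accepts $G_L$ with probability at least $2/3-o(1)$. This contradicts Lemma 6. □

In part (a), the error $f-P_*=N\hat Q$ is nonzero on at most $t$ inputs. So the hard instances are $k$-term polynomials with only $k^{o(1)}$ corrupted values.

## 5. HARDNESS UNDER WEAKER ASSUMPTIONS

When no extra terms are allowed, we do not need a function of small norm that agrees with the table almost everywhere. It is enough that it agrees more often than Lemma 4 permits.

PROOF OF THEOREM 3: Each assumption supplies a set $U\subseteq\mathbb F_2^n$ of size $M$ and labels $b:U\to\mathbb Z_q$. In the *uniform case* the labels are uniform and independent of $U$. In the *planted case* there is a hidden integer-valued function $E$, and the events $b(u)\equiv E(u)\pmod q$ hold independently, each with probability at least $0.9$. We also fix an interval $V$ of integers that contains the range of $E$ and has size divisible by $q$.

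- For (a), let $w=\lceil N^\gamma\rceil$, $q=3$ and $U=\{u:a(u)=0\}$. Then $M\ge N/4$ with probability $1-o(1)$. On $U$ we have $as+e\equiv e$, so we take $E=e$ and $V=\{-3w,\dots,3w-1\}$. Here $L_1(E)\le w$.

- For (b), let $r$ be a power of two, and identify $[r]^d$ with $\mathbb F_2^n$, where $N=r^d$. Let $q=2$ and let $U$ be the set of tuples. They are distinct with probability $1-O(r^{-2})$, so $M=r^{d/2-1}$. Take $E(u_1,\dots,u_d)=\sum_jz_{u_j}$ and $V=\{0,\dots,2d+1\}$. Each summand is a $\{0,1\}$-valued function of $\log r$ bits, so $L_1(E)\le d\sqrt r$.

For each $u\in U$, independently choose $F(u)$ uniformly among the elements of $V$ congruent to $b(u)$. For $u\notin U$, set $F(u)=N$. Define $f$ by $\hat f=F$, and let
$$\tau=\Bigl\lceil\frac{1.5M}{|V|}\Bigr\rceil,\qquad k=N-\tau,\qquad\eta=\frac1{5|V|},\qquad A=\sqrt{\frac{\eta^3M}{16n}}.$$
In (a) we have $A=N^{1/2-3\gamma/2-o(1)}$, and in (b) we have $A=r^{d/4-1/2-o(1)}$. In both, $1\le A<N$ for large $n$.

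The test runs the algorithm on $f/N^2$ with $\epsilon=N^{-2}$, and multiplies the output by $N^2$ to get $P$. It accepts if $P$ has at most $k$ terms and $\|f-P\|_1\le A$.

*Uniform case.* Here $F$ is uniformly random on $U$. Condition (3) holds because
$$\ln\binom{2N+m}m\le m\ln(2N+1)\le\frac{8A^2}{\eta}\cdot2n=\eta^2M,$$
and $\eta^2M\ge16n$. Suppose the test accepts. Then $g=F-\hat P$ has $L_1(g)\le A$ and agrees with $F$ on at least $\tau$ points. All these points lie in $U$, since $|g|\le A<N$ everywhere. Except with probability $o(1)$, Lemma 4 allows at most $1.4M/|V|<\tau$ such points. So the test accepts with probability $o(1)$.

*Planted case.* Given $U$ and $E$, the events $F(u)=E(u)$ for $u\in U$ are independent and have probability at least $1.8/|V|$. Since $M/|V|\to\infty$, at least $\tau$ of them occur with probability $1-o(1)$. The polynomial with coefficient list $F-E$ then has at most $k$ terms. By (2), $\mathsf{opt}_{k,p}(f)\le N^{1-1/p}L_1(E)$. If the algorithm succeeds, $\|f-P\|_1$ is at most
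$$N^{1/2-3\gamma}w+1=O(N^{1/2-2\gamma})\quad\text{in (a)},$$
$$r^{d/4-2}\cdot d\sqrt r+1=O(r^{d/4-3/2})\quad\text{in (b)}.$$
Both bounds are $o(A)$. So the test accepts with probability at least $2/3-o(1)$, contradicting the assumption. □

## 6. FURTHER QUESTIONS

Under the assumption of Theorem 1, the number of terms needed for an efficient constant-factor $\ell_1$ approximation lies between $k\cdot2^{(\log k)^c}$ and $O(k^2)$. We do not know whether $k^{1+o(1)}$ terms suffice.

All our lower bounds rest on average-case assumptions. It would be interesting to obtain the exponent $1/2$ from unstructured noisy parity, or any positive exponent from $\mathrm P\ne\mathrm{NP}$. The argument of Section 4 also uses the fact that characters of the cube are integer-valued, so it does not cover the Fourier transform over large cyclic groups.

## 7. REFERENCES

[1] M. Alekhnovich, *More on average case vs approximation complexity*, FOCS 2003.

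[2] J. Alman and R. Williams, *Probabilistic rank and matrix rigidity*, STOC 2017.

[3] M. Bombar, G. Couteau, A. Couvreur, and C. Ducros, *Correlated pseudorandomness from the hardness of quasi-abelian decoding*, CRYPTO 2023.

[4] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D. J. Wu, *Exploring crypto dark matter: new simple PRF candidates and their applications*, TCC 2018.

[5] C. Bouillaguet, C. Delaplace, M. Hamdad, and D. Vergnaud, *Practical cryptanalysis of pseudorandom correlation generators based on quasi-abelian syndrome decoding*, ASIACRYPT 2025.

[6] X. Chen and A. De, *Reconstruction under outliers for Fourier-sparse functions*, SODA 2020.

[7] D. Foster, H. Karloff, and J. Thaler, *Variable selection is hard*, COLT 2015.

[8] A. Gheorghiu, *Efficient agnostic learning of DNFs with queries*, arXiv:2612.45248.

[9] P. Gopalan, A. T. Kalai, and A. R. Klivans, *Agnostically learning decision trees*, STOC 2008.

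[10] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, *Nearly optimal sparse Fourier transform*, STOC 2012.

[11] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, *Sum of squares lower bounds for refuting any CSP*, STOC 2017.

[12] E. Kushilevitz and Y. Mansour, *Learning decision trees using the Fourier spectrum*, SIAM J. Comput. 22 (1993).

[13] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput. 24 (1995).

[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–81.

[15] V. N. Temlyakov, *Greedy algorithm and m-term trigonometric approximation*, Constr. Approx. 14 (1998).

[16] V. N. Temlyakov, *Sparse approximation and recovery by greedy algorithms in Banach spaces*, Forum Math. Sigma 2 (2014).

## APPENDIX

## A. MATCHING ALGORITHMS

We prove Theorem 2. For a set $T$ of frequencies, write $g_T=\sum_{u\in T}\hat g(u)\chi_u$.

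Let $P_*$ be an optimal $k$-term polynomial, and let $S$ be a set of exactly $k$ frequencies containing its support. Let $\rho=f-P_*$ and $\sigma=\|\rho\|_p$. Let $H$ index the $k$ coefficients of $f$ of largest magnitude.

The sets $S\setminus H$ and $H\setminus S$ have the same size. Every coefficient of $f$ on the first is at most every coefficient on the second in magnitude, and on the second $\hat f=\hat\rho$. Thus
$$\|f_{S\setminus H}\|_2\le\|\rho_{H\setminus S}\|_2,\qquad L_1(f_{S\setminus H})\le L_1(\rho_{H\setminus S}).\tag{7}$$
We also have the identity
$$f_H-P_*=\rho_H+\rho_{S\setminus H}-f_{S\setminus H}.\tag{8}$$

*Part (a).* Output $f_H$. By the Hausdorff–Young and Hölder inequalities, $\|\rho_T\|_2\le k^{1/p-1/2}\sigma$ whenever $|T|\le k$. So (7) and (8) give
$$\|f_H-P_*\|_p\le\|f_H-P_*\|_2\le3k^{1/p-1/2}\sigma.$$
The triangle inequality finishes the proof.

*Part (b).* Every coefficient of $\rho$ has magnitude at most $\sigma$. So (7) and (8) give $L_1(P_*-f_H)\le3k\sigma$. Solve the linear program
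$$\min_R\ \|f-f_H-R\|_1+L_1(R)/\sqrt J.$$
Its value is at most $(1+3k/\sqrt J)\sigma$. Let $R'$ consist of the $J$ largest terms of the solution $R$. Each discarded coefficient has magnitude at most $L_1(R)/J$, so $\|R-R'\|_2\le L_1(R)/\sqrt J$. Hence the error of the output $f_H+R'$ is at most the value of the program.

*Part (c).* For $0\le j\le k$, let $H_j\subseteq H$ index the $k-j$ largest coefficients of $f$, and let $T_j$ be its complement. Consider the convex objective
$$\Phi_j(P)=\|f-P\|_p+L_1(P_{T_j})/\sqrt j.$$
For $j=0$ we drop the second term and require $P_{T_0}=0$.

We claim that $\Phi_j(P_*)\le(3+\sqrt2)\sigma$ for $j=|S\setminus H|$. This is immediate if $j=0$. Otherwise, note that $\|\rho\|_2\le\sigma$ because $p\ge2$. The set $H\cap S$ has size $k-j$, so it carries no more Fourier weight of $f$ than $H_j$ does. By (7),
$$\|f_{T_j}\|_2^2\le\|f-f_{H\cap S}\|_2^2=\|f-f_S\|_2^2+\|f_{S\setminus H}\|_2^2\le2\sigma^2.$$
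Hence $\|(P_*)_{T_j}\|_2\le(1+\sqrt2)\sigma$. This polynomial is supported on $(S\setminus H)\cup(H\setminus H_j)$, which has $2j$ elements. By Cauchy–Schwarz its $L_1$ norm is at most $(2+\sqrt2)\sigma\sqrt j$, which proves the claim.

If $f=f_H$, output $f$. Otherwise, minimize each $\Phi_j$ to within an additive $\frac12\|f-f_H\|_2\le\sigma/2$. For the value of $j$ above, this gives a $P$ with $\Phi_j(P)\le5\sigma$.

For $j\ge1$, let $A=L_1(P_{T_j})$. Replace $P_{T_j}$ by an average $R$ of $j$ independent functions $\pm A\chi_u$, each with mean $P_{T_j}$. Symmetrization and Khintchine's inequality, applied at each point, give
$$\mathbb E\|R-P_{T_j}\|_p\le2\sqrt p\,A/\sqrt j.$$
For $j=0$ let $R=0$. The polynomial $P_{H_j}+R$ has at most $k$ terms and expected error at most $2\sqrt p\,\Phi_j(P)$. By Markov's inequality, the best of these $k+1$ polynomials has error at most $30\sqrt p\,\sigma$ with probability at least $2/3$. □

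## B. LEARNING UNDER HAMMING ERROR

Suppose that $f$ is Boolean and $\|f-Q\|_1\le\epsilon$ for some $Q$ with $L_1(Q)\le T$. Then the GKK algorithm learns $f$ to error $O(\epsilon)$ in time $\mathrm{poly}(n,T,1/\epsilon)$. We show that the $\ell_1$ norm cannot be replaced here by the probability of disagreement.

**THEOREM 8.** *Assume $\mathrm{QA}(\lceil n^\alpha\rceil)$ for some $1<\alpha<2$, and fix $0<\epsilon<1/2$. Suppose we are given $T$ and query access to a $\pm1$-valued function $f$, with the promise that $\Pr_x[f(x)\ne Q(x)]\le\epsilon$ for some $Q$ with at most $T$ terms and $L_1(Q)\le T$. No $\mathrm{poly}(n,T)$-time algorithm outputs, with probability $2/3$, a circuit of error at most $1/2-\epsilon$.*

PROOF: Take $w,L,t$ as in Section 4.3, and choose an integer $r$ with $3^{-r}\le\epsilon$. Let $\phi(0)=1$ and $\phi(\pm1)=-1$. Given tables $G^{(1)},\dots,G^{(r)}$, let $f=\prod_i\phi(G^{(i)})$ and $T=t^r=N^{o(1)}$. Run the learner, and accept if its hypothesis has error at most $1/2-\epsilon$.

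Suppose the tables are independent outputs of Algorithm 1. With probability $1-o(1)$, the product of the $r$ polynomials from Lemma 7 satisfies the promise. So we accept with probability at least $2/3-o(1)$.

Suppose the tables are uniform. Then the values of $f$ are independent, with mean at most $\epsilon$ in magnitude. The learner queries only $N^{o(1)}$ of them. Conditioned on its view, it errs at each remaining point independently with probability at least $1/2-\epsilon/2$. So we accept with probability $o(1)$.

Replacing the $r$ tables one at a time gives a test that contradicts Lemma 6. □
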